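# Sharp rates of strong convergence to the viscosity solution of split variational inclusion problems and their relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Tan and Li proved that an inertial viscosity algorithm with adaptive stepsizes converges strongly to a prescribed solution $z^*$ of every consistent split variational inclusion problem in Hilbert spaces. We determine how fast $z^*$ can be approached in norm when the viscosity mapping is a contraction with known coefficient. Every such problem admits a concave modulus, which defines a rate function $\omega$. With suitable parameters, their algorithm has error $O(\omega(1/N))$ after $N$ steps, and no admissible parameters improve this order in the worst case. A second adaptive algorithm, with resolvent parameters at most $G\in[2,\infty]$, has error $O\big(\omega(1/(N\min\{N,G\}))\big)$. For every modulus and every $G$, this is the optimal worst-case order among randomized resolvent methods in infinite dimension. The second algorithm needs only the solvability of a relaxed problem of least-squares type. With longer stages, it also converges strongly for every Meir-Keeler contraction.

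**KEYWORDS:** split variational inclusion problem, viscosity method, adaptive stepsize, convergence rate, inconsistent problem, lower bound

**MSC Classification:** 47H05; 47J25; 65K15; 90C60

## 1 | INTRODUCTION

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a convex set whose image under a bounded linear operator $A$ lies in a second convex set. Byrne's CQ algorithm [2] solves it with a stepsize that depends on $\|A\|$, and López et al. [3] removed this dependence by an adaptive rule. Replacing the two sets by zero sets of maximal monotone mappings gives the split variational inclusion problem (SVIP) [4]. Zhou, Tan and Li [5] combined the adaptive rule with inertia and a Meir-Keeler contraction $h$. Their main theorem says that, if the solution set $\Gamma$ is nonempty, the iterates converge in norm to the point $z^*=P_\Gamma h(z^*)$. It gives no estimate of $\|z_n-z^*\|$, and its hypothesis can fail when the data are noisy.

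Related work treats other aspects of the problem. Ogbuisi et al. [6] obtain linear convergence under bounded linear regularity, without prescribing the limit. Sulaver [7] finds sharp conditions on vanishing resolvent parameters in viscosity iterations. Qu et al. [8] prove strong convergence to least-norm solutions of constrained inclusions under a constraint qualification. The optimal rates known for nonexpansive mappings [9] concern residuals, and a small residual does not imply closeness to the selected solution.

More is known for linear equations and convex minimization. Nemirovsky [10] determined the complexity of linear operator equations under source conditions. The fast dual method of Beck and Teboulle [11] has norm error $O(1/N)$ under a qualification condition, and Woodworth and Srebro [12] proved related lower bounds for proximal oracles. Chen et al. [13] give accelerated upper bounds for convex bilevel problems under Hölder error bounds. These upper bounds rely on linearity or on a convex objective.

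This paper determines the order of the norm error for arbitrary maximal monotone mappings. In (i)–(iii), $h$ is a contraction with known coefficient, and $\omega$ is the rate function of a modulus that every solvable problem possesses (Lemma 4).

(i) With suitable parameters, the algorithm of [5] has error $O(\omega(1/N))$ on consistent problems (Theorem 1). No admissible parameters give a better worst-case order (Theorem 4).

(ii) A second algorithm, which also does not use $\|A\|$, has error $O(\omega(1/N^2))$. If resolvent parameters may not exceed $G\ge2$, its error is $O\big(\omega(1/(N\min\{N,G\}))\big)$ (Theorem 2).

(iii) For every modulus and every $G$, no randomized resolvent method has a better worst-case order in infinite dimension, even if it knows $A$ completely (Theorem 3).

(iv) The second algorithm does not need $\Gamma\neq\emptyset$. It suffices that a relaxed problem is solvable, which is automatic when the first mapping has bounded domain. Under this weaker hypothesis, strong convergence holds for all Meir-Keeler contractions if the stages are lengthened (Theorem 2).

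For example, under a Hölder error bound with exponent $p\in(0,1]$, the optimal order is $N^{-p/(4-2p)}$ for fixed finite $G$ and $N^{-p/(2-p)}$ for $G=\infty$.

Several ingredients come from earlier work. Relaxations of the kind used here are studied by Combettes [14]. Our modulus expresses a variational source condition, and its automatic existence parallels a result of Flemming [15]. The second algorithm uses the projective splitting step of [16, 17], balances primal and dual scales as in [18], and follows a Tikhonov path as in [19]. Strong convergence for the relaxed problem with constant $h$, without a rate, can already be derived from [17]. The first lower-bound example adapts the alternating chain of [12].

The paper is organized as follows. Sect. 2 states the problem and introduces the modulus. Sect. 3 analyzes the two algorithms. Sect. 4 gives applications, and Sect. 5 proves the lower bounds.

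## 2 | STATE OF PROBLEM AND PRELIMINARIES

### 2.1 | State of problem

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $B_i:\mathcal H_i\to2^{\mathcal H_i}$ be maximal monotone. Write $J_\gamma^B=(I+\gamma B)^{-1}$. The problem is to find $z$ with

$$0\in B_1z\quad\text{and}\quad 0\in B_2(Az). \tag{SVIP}$$

Its solution set is $\Gamma$. Put $Y:=I-J_1^{B_2}$, a firmly nonexpansive mapping. The relaxed problem is

$$0\in Mz:=B_1z+A^*YAz, \tag{RP}$$

with solution set $\Omega$. Since $A^*YA$ is monotone and continuous on $\mathcal H_1$, the mapping $M$ is maximal monotone, and $\Omega$ is closed and convex. If $B_1=N_C$ and $B_2=N_Q$ are normal cones, then $\Omega$ is the set of minimizers of $\operatorname{dist}(Az,Q)$ over $C$.

**Lemma 1.** Suppose $\Omega\ne\emptyset$. Then $YA$ has a constant value $y^*$ on $\Omega$, and $\Omega$ is the zero set of

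$$\rho(z):=\|z-J_1^{B_1}(z-A^*y^*)\|+\|YAz-y^*\|.$$

If $\Gamma\neq\emptyset$, then $\Omega=\Gamma$ and $y^*=0$.

*Proof.* For $z,z'\in\Omega$, firm nonexpansiveness of $Y$ and monotonicity of $B_1$ give

$$\|YAz-YAz'\|^2\le\langle YAz-YAz',Az-Az'\rangle\le0.$$

Thus $z\in\Omega$ if and only if $YAz=y^*$ and $-A^*y^*\in B_1z$, that is, $\rho(z)=0$. Every $z\in\Gamma$ lies in $\Omega$ and has $YAz=0$, which gives the last assertion. □

### 2.2 | Preliminaries

We use standard facts on monotone mappings from [20], including Minty's theorem and the weak-strong sequential closedness of maximal monotone graphs. We also need

$$\|x-J_1^Bx\|\le(1+2/\gamma)\|x-J_\gamma^Bx\|. \tag{1}$$

Indeed, let $w=J^B_\gamma x$ and $v=(x-w)/\gamma$. Then $(I-J_1^B)(w+v)=v$, so the left side is at most $\|v\|+\|x-w-v\|$.

A mapping $h:\mathcal H_1\to\mathcal H_1$ is a *Meir-Keeler contraction* if for every $\eta>0$ there is $\eta'>\eta$ such that $\eta\le\|x-x'\|<\eta'$ implies $\|h(x)-h(x')\|<\eta$.

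**Lemma 2** (Meir and Keeler [21], Suzuki [22])**.** Such a mapping is nonexpansive, and $T\circ h$ has a unique fixed point for every nonexpansive $T:\mathcal H_1\to\mathcal H_1$. For each $\eta>0$ there is $\mu_\eta\in(0,1/2]$ with

$$\|h(x)-h(x')\|\le(1-\mu_\eta)\|x-x'\|\quad\text{whenever }\|x-x'\|\ge\eta.$$

From now on, $h$ is a Meir-Keeler contraction and $\Omega\neq\emptyset$. We define $z^*$, $g$ and $F$ by

$$z^*=P_\Omega h(z^*),\qquad g=h(z^*)-z^*,\qquad F=I-h.$$

Then $F$ is monotone, and $\langle g,z-z^*\rangle\le0$ for all $z\in\Omega$.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$. Its *rate function* assigns to $\varepsilon>0$ the positive solution $\omega=\omega(\varepsilon)$ of

$$\omega^2=\varphi(\sqrt\varepsilon\,\omega).$$

For $\varphi(s)=s^p$ with $0<p\le1$, one has $\omega(\varepsilon)=\varepsilon^{p/(4-2p)}$.

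**Lemma 3.** The function $\omega$ is well defined and nondecreasing, $\omega(0+)=0$, and $\omega(\varepsilon)/\sqrt\varepsilon$ is nonincreasing. For $\varepsilon\le1$ we have $\sqrt\varepsilon\le\omega(\varepsilon)\le1$. For all $r\ge0$, with $\omega=\omega(\varepsilon)$,

$$\min\Big\{\omega^2,\frac{\omega r}{\sqrt\varepsilon}\Big\}\le\varphi(r)\le\omega^2+\frac{\omega r}{\sqrt\varepsilon}. \tag{2}$$

*Proof.* With $s=\sqrt\varepsilon\,\omega$, the equation becomes $s^2/\varphi(s)=\varepsilon$. By concavity, $\varphi(s)/s$ is positive and nonincreasing. Hence $s^2/\varphi(s)$ increases strictly and continuously from $0$ to $\infty$. All assertions now follow from $\omega^2=\varphi(s)$, $\omega/\sqrt\varepsilon=\varphi(s)/s$ and $\omega(1)=1$. For (2), consider $r\le s$ and $r\ge s$ separately. □

**Lemma 4.** (a) If $\{x_j\}$ is bounded and $\rho(x_j)\to0$, then $\limsup_j\langle g,x_j-z^*\rangle\le0$.

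(b) For every $R>0$ there are a modulus $\varphi$ and a number $\kappa>0$ such that

$$\langle g,z-z^*\rangle\le\kappa\,\varphi(\rho(z))\quad\text{whenever }\|z-z^*\|\le R. \tag{3}$$

*Proof.* The mappings $z\mapsto z-J_1^{B_1}(z-A^*y^*)$ and $Y-y^*$ are maximal monotone, and $A$ is weakly continuous. So every weak cluster point of $\{x_j\}$ is a zero of $\rho$. This proves (a).

Let $\psi(s)$ be the supremum of $\langle g,z-z^*\rangle$ over $\|z-z^*\|\le R$ and $\rho(z)\le s$. It is nondecreasing, lies in $[0,R\|g\|]$, and satisfies $\psi(0+)=0$ by (a). The function

$$\hat\psi(s)=s+\inf_{\eta>0}\{\psi(\eta)+sR\|g\|/\eta\}$$

is a continuous, concave, increasing majorant of $\psi$ that vanishes at $0$. Take $\kappa=\hat\psi(1)$ and $\varphi=\hat\psi/\kappa$. □

The rates are stated under the following condition, where $z_1$ is the initial point.

**Condition (M).** The mapping $h$ is a contraction with coefficient $1-\mu$, where $0<\mu\le1$, and (3) holds for a radius

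$$R\ge1+\max\{\|z_1-z^*\|,(1+\|g\|)/\mu\}.$$

By Lemma 4, this places no further restriction on $A$, $B_1$ or $B_2$. Note that $\|Fz\|\le3R$ whenever $\|z-z^*\|\le R$.

## 3 | TWO ADAPTIVE ITERATIVE ALGORITHMS

The first algorithm is Algorithm 1 of [5]. We omit its stopping test, which detects membership in $\Gamma$ and not equality with $z^*$.

> **Algorithm 1** (Zhou, Tan and Li).
> Let $\gamma_n\ge\gamma>0$, $\alpha_n\in[0,\alpha]\subset[0,1)$, $\tau_n\in(0,1)$ and $\sigma_n\in[a,b]\subset(0,2)$. From $z_0,z_1\in\mathcal H_1$, compute
> $$t_n=z_n+\alpha_n(z_n-z_{n-1}),\qquad w_n=J_{\gamma_n}^{B_1}t_n,\qquad r_n=(I-J_{\gamma_n}^{B_2})Aw_n,$$
> $$u_n=w_n-\lambda_nA^*r_n,\qquad z_{n+1}=\tau_nh(u_n)+(1-\tau_n)u_n.$$
> Here $\lambda_n=\sigma_n\|r_n\|^2/\|A^*r_n\|^2$ if $r_n\neq0$, and $\lambda_n=0$ otherwise.

> **Algorithm 2** (Primal-dual viscosity algorithm).
> Choose $G\in[2,\infty]$, numbers $T_k\ge1$ and $z_1\in\mathcal H_1$, and set $y_1=0$. In stage $k=1,2,\dots$, put
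> $$\varepsilon_k=4^{-k},\qquad\beta_k=\min\{2^k,G-1\},\qquad\theta_k=\beta_k\varepsilon_k,$$
> and repeat the step
> $$w_n=J_{\beta_k}^{B_1}\big(\theta_kh(z_n)+(1-\theta_k)z_n-\beta_kA^*y_n\big),$$
> $$r_n=\frac1{1+\beta_k}\big(I-J_{1+\beta_k}^{B_2}\big)(Az_n+\beta_ky_n),$$
> $$p_n=z_n-w_n,\qquad q_n=\beta_k(y_n-r_n),$$
> $$z_{n+1}=z_n-\lambda_n(p_n-A^*q_n),\qquad y_{n+1}=y_n-\frac{\lambda_n}{\beta_k}(q_n+Ap_n).$$
> Here
> $$\lambda_n=\frac{\|p_n\|^2+\|q_n\|^2}{\|p_n\|^2+\|q_n\|^2+\|Ap_n\|^2+\|A^*q_n\|^2},$$
> with $\lambda_n=1$ if $p_n$ and $q_n$ both vanish. Pass to stage $k+1$ once the sum of $\theta_k\lambda_n$ over stage $k$ is at least $T_k$.

*Remark 1.* (1) Each step of Algorithm 2 evaluates one resolvent of each mapping, with parameter at most $G$. Since $1/(1+\|A\|^2)\le\lambda_n\le1$, every stage is finite. Neither algorithm uses $\|A\|$, $\varphi$, $\kappa$ or $R$.

(2) Algorithm 1 can fail when $\Gamma=\emptyset$. Take $\mathcal H_1=\mathbb R$, $B_1=0$, $Az=(z,0)$, $B_2=N_{\{(0,1)\}}$, $h=0$ and $\tau_n\to0$. Then $\Omega=\{0\}$ and $u_n=w_n-\sigma_n(w_n^2+1)/w_n$, with the step undefined at $w_n=0$. If $z_n\to0$, then $w_n\to0$ and so $|z_{n+1}|\to\infty$, a contradiction.

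For $\varepsilon>0$, let $x_\varepsilon$ be the fixed point of $J_{1/\varepsilon}^M\circ h$, and put $v_\varepsilon=YAx_\varepsilon$. Thus

$$\xi_\varepsilon:=-A^*v_\varepsilon-\varepsilon Fx_\varepsilon\in B_1x_\varepsilon. \tag{4}$$

Define $\chi(\varepsilon)\ge0$ by

$$\chi(\varepsilon)^2=\|x_\varepsilon-z^*\|^2+\varepsilon^{-1}\|v_\varepsilon-y^*\|^2.$$

**Lemma 5.** We have $\chi(\varepsilon)\to0$ as $\varepsilon\to0$. Under (M), $\chi(\varepsilon)\le K\omega(\varepsilon)$ for $0<\varepsilon\le1$, where $K$ depends only on $\mu,R,\kappa$ and an upper bound for $\|A\|$.

*Proof.* Compare (4) with $-A^*y^*\in B_1z^*$. Monotonicity of $B_1$, firm nonexpansiveness of $Y$ and $Fz^*=-g$ give

$$\varepsilon^{-1}\|v_\varepsilon-y^*\|^2+\langle Fx_\varepsilon-Fz^*,x_\varepsilon-z^*\rangle\le\langle g,x_\varepsilon-z^*\rangle. \tag{5}$$

Since $x_\varepsilon=J_1^{B_1}(x_\varepsilon+\xi_\varepsilon)$, we also have

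$$\rho(x_\varepsilon)\le(1+\|A\|)\|v_\varepsilon-y^*\|+\varepsilon\|Fx_\varepsilon\|. \tag{6}$$

By (5) and Lemma 2, $\|x_\varepsilon-z^*\|\le\max\{1,\|g\|/\mu_1\}$. Hence $v_\varepsilon\to y^*$ and $\rho(x_\varepsilon)\to0$. By Lemma 4(a), both nonnegative terms on the left of (5) tend to $0$. Lemma 2 then gives $x_\varepsilon\to z^*$, so $\chi(\varepsilon)\to0$.

Under (M), inequality (5) gives $\|x_\varepsilon-z^*\|\le\|g\|/\mu\le R$. Combining (5), (3), (2), (6) and $\sqrt\varepsilon\le\omega$, we obtain

$$\mu\chi^2\le\kappa\big[(1+3R)\omega^2+(1+\|A\|)\omega\chi\big].$$

This quadratic inequality bounds $\chi/\omega$. □

Put $\|(z,y)\|_k^2=\|z\|^2+\beta_k^2\|y\|^2$ and $P_k=(x_{\varepsilon_k},v_{\varepsilon_k})$.

**Lemma 6.** Every step in stage $k$ of Algorithm 2 satisfies

$$\|(z_{n+1},y_{n+1})-P_k\|_k^2\le(1-\theta_k\lambda_n)\|(z_n,y_n)-P_k\|_k^2+\theta_k\lambda_n\|h(z_n)-h(x_{\varepsilon_k})\|^2.$$

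*Proof.* Drop the indices and write $P_k=(x,v)$. In the product space, set

$$X=(z-x,\ \beta(y-v)),\qquad d=(p,q),$$

$$W=X-d=(w-x,\ \beta(r-v)),\qquad V=(p-A^*q,\ q+Ap).$$

The step replaces $X$ by $X-\lambda V$. Since $\langle V,d\rangle=\|d\|^2=\lambda\|V\|^2$,

$$\|X-\lambda V\|^2=\|X\|^2-\lambda\big(\|d\|^2+2\langle V,W\rangle\big). \tag{7}$$

By the definition of $w$, there is $\xi\in B_1w$ with $\beta\xi=p-\theta Fz-\beta A^*y$. Using (4) and $\theta=\beta\varepsilon$, we get

$$V_1=\beta(\xi-\xi_\varepsilon)+\theta(Fz-Fx)+\beta A^*(r-v).$$

Put $\zeta=Az+q$. The definition of $r$ says that $r\in B_2(\zeta-r)$, that is, $r=Y\zeta$. Also $V_2=\zeta-Aw$. Therefore

$$\begin{aligned}\langle V,W\rangle&=\beta\langle\xi-\xi_\varepsilon,w-x\rangle+\theta\langle Fz-Fx,W_1\rangle+\beta\langle Y\zeta-YAx,\zeta-Ax\rangle\\&\ge\theta\langle Fz-Fx,W_1\rangle+\theta\|W_2\|^2,\end{aligned}$$

because $1/\beta\ge\theta$. Next,

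$$2\langle Fz-Fx,W_1\rangle=2\langle X_1,W_1\rangle-2\langle h(z)-h(x),W_1\rangle\ge\|X_1\|^2-\|p\|^2-\|h(z)-h(x)\|^2,$$

and $2\|W_2\|^2\ge\|X_2\|^2-2\|q\|^2$. Since $\theta\le1/2$, it follows that

$$\|d\|^2+2\langle V,W\rangle\ge\theta\big(\|X\|^2-\|h(z)-h(x)\|^2\big).$$

Substitution in (7) completes the proof. □

The first theorem gives a rate for Algorithm 1. Its parameters satisfy the conditions of [5].

**Theorem 1.** Suppose that $\Gamma\neq\emptyset$ and (M) holds. In Algorithm 1, let

$$\tau_n=\frac2{\mu n+4},\qquad\alpha_n\|z_n-z_{n-1}\|\le\tau_n^{3/2}.$$

Then

$$\|z_{N+1}-z^*\|\le K\,\omega(1/N)\qquad(N\ge1),$$

where $K$ depends only on $\mu,R,\kappa,a,b,\gamma$ and an upper bound for $\|A\|$.

*Proof.* The constants $K_j$ below depend only on the listed quantities. Put $e_n=\|z_n-z^*\|$, $\omega_n=\omega(\tau_n)$ and

$$\Delta_n=\|t_n-w_n\|^2+\lambda_n(2-\sigma_n)\|r_n\|^2.$$

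Firm nonexpansiveness gives $\langle A^*r_n,w_n-z^*\rangle\ge\|r_n\|^2$, so $\lambda_n$ is well defined. Together with firm nonexpansiveness of $J^{B_1}_{\gamma_n}$, this yields

$$\|u_n-z^*\|^2\le\|t_n-z^*\|^2-\Delta_n. \tag{8}$$

If $r_n\ne0$, then $\lambda_n\ge a/\|A\|^2$. Moreover, $\|u_n-w_n\|^2=\lambda_n\sigma_n\|r_n\|^2$. These facts, (1), and $\|YAt_n\|\le\|YAw_n\|+\|A\|\|t_n-w_n\|$ show that

$$\rho(t_n)+\|u_n-t_n\|\le K_1\sqrt{\Delta_n}. \tag{9}$$

We have

$$\|z_{n+1}-z^*-\tau_ng\|\le(1-\mu\tau_n)\|u_n-z^*\|. \tag{10}$$

Thus $e_{n+1}\le(1-\mu\tau_n)e_n+\tau_n(1+\|g\|)$. By induction $e_n\le R-1$, so $t_n$ and $u_n$ lie within distance $R$ of $z^*$. By (3), (2), (9) and $\tau_n\le\omega_n^2$,

$$\begin{aligned}\langle g,z_{n+1}-z^*\rangle&\le\kappa\varphi(\rho(t_n))+\|g\|\big(\|u_n-t_n\|+3R\tau_n\big)\\&\le K_2\big(\omega_n^2+\omega_n\sqrt{\Delta_n/\tau_n}\big).\end{aligned}$$

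Young's inequality gives $2\tau_n\langle g,z_{n+1}-z^*\rangle\le K_3\tau_n\omega_n^2+\Delta_n/4$. Since $(1-\mu\tau_n)^2\ge1/4$, relations (10) and (8) imply

$$\begin{aligned}e_{n+1}^2&\le(1-\mu\tau_n)^2\|u_n-z^*\|^2+2\tau_n\langle g,z_{n+1}-z^*\rangle\\&\le(1-\mu\tau_n)^2(e_n+\tau_n^{3/2})^2+K_3\tau_n\omega_n^2\\&\le(1-\mu\tau_n)e_n^2+\tau_n^2/\mu+K_3\tau_n\omega_n^2\\&\le(1-\mu\tau_n)e_n^2+K_4\tau_n\omega_n^2.\end{aligned}$$

By Lemma 3, $\omega_{n+1}^2/\omega_n^2\ge\tau_{n+1}/\tau_n\ge1-\mu\tau_n/2$, and $\omega_1^2\ge2/5$. Induction now gives

$$e_n^2\le\max\{3R^2,2K_4/\mu\}\,\omega_n^2.$$

Finally, $\omega_{N+1}\le\sqrt{2/\mu}\;\omega(1/N)$. □

**Theorem 2.** Suppose that $\Omega\neq\emptyset$, and let $(z_n,y_n)$ be generated by Algorithm 2.

(i) If $h$ is a Meir-Keeler contraction and $T_k\to\infty$, then $z_n\to z^*=P_\Omega h(z^*)$ and $y_n\to y^*$ in norm.

(ii) If (M) holds and $T_k=5/\mu$, then

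$$\|z_{N+1}-z^*\|\le K\,\omega\Big(\frac1{N\min\{N,G\}}\Big)\qquad(N\ge1),$$

where $K$ depends only on $\mu,R,\kappa$ and upper bounds for $\|A\|$ and $\|y^*\|$.

If $\Gamma\neq\emptyset$, then $z^*=P_\Gamma h(z^*)$ and $y^*=0$.

*Proof.* Let $E_k$ and $E_k'$ be the values of $\|(z_n,y_n)-P_k\|_k$ at the start and at the end of stage $k$, and put $\chi_k=\chi(\varepsilon_k)$. Since $\beta_k^2\le1/\varepsilon_k$, we have $\|P_k-(z^*,y^*)\|_k\le\chi_k$. By Lemma 6, the distance to $P_k$ does not increase during stage $k$. So every iterate of that stage satisfies

$$\|(z_n,y_n)-(z^*,y^*)\|_k\le E_k+\chi_k. \tag{11}$$

Since $\beta_{k+1}\le2\beta_k$, the triangle inequality through $(z^*,y^*)$ gives

$$E_{k+1}\le2(E_k'+\chi_k)+\chi_{k+1}. \tag{12}$$

(i) Fix $\eta>0$, and let $E=\|(z_n,y_n)-P_k\|_k$. If $E\ge2\eta$, then Lemma 2 gives

$$\|h(z_n)-h(x_{\varepsilon_k})\|\le\max\{\eta,(1-\mu_\eta)E\}=(1-\mu_\eta)E.$$

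By Lemma 6, this step multiplies $E^2$ by at most $1-\mu_\eta\theta_k\lambda_n$. Hence

$$E_k'\le\max\{2\eta,\ \exp(-\mu_\eta T_k/2)E_k\}.$$

By (12) and Lemma 5, $E_{k+1}\le E_k/2+4\eta+o(1)$ for large $k$. Thus $\limsup E_k\le8\eta$, and so $E_k\to0$. The assertion follows from (11) and $\beta_k\ge1$.

(ii) Now Lemma 6 gives $E_k'\le\exp(-5/2)E_k\le E_k/8$. By Lemma 5, $\chi_k\le K_1\omega(\varepsilon_k)$, and by Lemma 3, $\omega(\varepsilon_k)\le2\omega(\varepsilon_{k+1})$. So (12) yields

$$\frac{E_{k+1}}{\omega(\varepsilon_{k+1})}\le\frac12\,\frac{E_k}{\omega(\varepsilon_k)}+5K_1.$$

Also $E_1\le R+2\|y^*\|+\chi_1$ and $\omega(\varepsilon_1)\ge1/2$. Therefore $E_k+\chi_k\le K_2\omega(\varepsilon_k)$ for all $k$.

Stage $k$ has at most $1+5(1+\|A\|^2)/(\mu\theta_k)$ steps. The number $1/\theta_k=\max\{2^k,4^k/(G-1)\}$ at least doubles from one stage to the next. So, if step $N$ belongs to stage $k$, then $N\le K_3/\theta_k$. Since $G-1\ge G/2$, this implies

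$$\varepsilon_k\le\frac{K_4}{N\min\{N,G\}}.$$

The estimate follows from (11) and Lemma 3. The last assertion of the theorem follows from Lemma 1. □

*Remark 2.* For $h=0$ we have $\mu=1$, and $z^*$ is the minimum-norm element of $\Omega$. In the consistent case, this is the limit of the Mann-type algorithm in [5, Theorem 2].

## 4 | THEORETICAL APPLICATIONS

### 4.1 | Problems with a Hölder error bound

Since $\langle g,z-z^*\rangle\le\|g\|\operatorname{dist}(z,\Omega)$, every error bound for $\Omega$ gives an inequality of the form (3). Theorems 1 and 2 therefore have the following consequence.

**Corollary 1.** Let $h$ be a contraction, $\Omega\ne\emptyset$ and $0<p\le1$. Suppose that on each bounded set $\operatorname{dist}(z,\Omega)$ is at most a constant multiple of $\rho(z)^p$. With the parameters of Theorems 1 and 2(ii):

(1) Algorithm 1 has error $O(N^{-p/(4-2p)})$, provided that $\Gamma\neq\emptyset$.

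(2) Algorithm 2 with $G=\infty$ has error $O(N^{-p/(2-p)})$.

### 4.2 | The split feasibility problem and signal recovery

For $B_1=N_C$ and $B_2=N_Q$, all resolvents are metric projections, so the choice $G=\infty$ has no extra cost. The signal recovery model of [5] is

$$\min\{\|Az-f\|^2 : z\in\mathbb R^d,\ \|z\|_1\le t\},\qquad t>0. \tag{13}$$

It corresponds to $C=\{z:\|z\|_1\le t\}$ and $Q=\{f\}$. With noisy observations $f$, the set $\Gamma$ may be empty.

**Corollary 2.** For every matrix $A$ and every $f$, Algorithm 2 with $h=0$, $G=\infty$ and $T_k=5$ converges to the minimum-norm solution $z^*$ of (13), and $\|z_N-z^*\|=O(1/N)$.

*Proof.* The set $\Omega$ is the solution set of (13), which is nonempty by compactness. The mapping

$$\Phi(z)=\big(z-P_C(z-A^*y^*),\ Az-f-y^*\big)$$

is piecewise affine and has zero set $\Omega$. Robinson's theorem [23] says that a mapping whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $\Phi^{-1}$ at $0$, it gives $\operatorname{dist}(z,\Omega)\le K\rho(z)$ whenever $\rho(z)$ is small. After increasing $K$, this holds on any given bounded set. Apply Corollary 1 with $p=1$. □

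## 5 | WORST-CASE EXAMPLES

Fix a modulus $\varphi$. Let $\mathcal P_\varphi$ be the class of consistent problems with $\|A\|\le1$, a constant mapping $h\equiv\bar u$, $\|\bar u\|=1$, $\|z^*\|\le1$, and

$$\operatorname{dist}(z,\Gamma)\le\rho(z)+3\varphi(\rho(z))\qquad(z\in\mathcal H_1). \tag{14}$$

For $z_1=0$, all these problems satisfy (M) with $\mu=1$, $R=4$ and $\kappa=22$. Indeed, $\|g\|\le2$. Also $\rho\le8$ on the ball in (3), so $\rho\le8\varphi(\rho)$ there. Hence the bounds of Theorems 1 and 2 are uniform over $\mathcal P_\varphi$.

An *$(N,G)$-method* knows $A$, $h$ and $\varphi$. It makes $N$ evaluations $J_\gamma^{B_j}(z)$, with $j\in\{1,2\}$, finite $\gamma\in(0,G]$ and $z$ of its choice, and then outputs a point $\hat z$. Its choices are arbitrary measurable functions of the earlier answers and a random seed.

**Theorem 3.** Let $\mathcal H_1=\mathcal H_2=\ell^2\times\mathbb R$, $N\ge1$ and $G\in[2,\infty]$. For every modulus $\varphi$ and every $(N,G)$-method, there is a problem in $\mathcal P_\varphi$ on which

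$$\|\hat z-z^*\|\ge\frac14\,\omega\Big(\frac1{N\min\{N,G\}}\Big)$$

with probability at least $1/2$.

The proof uses two examples in $\mathbb R^m\times\mathbb R$, where $m=2N$ and points are written $z=(x,s)$. Given $\varepsilon\in(0,1]$, put

$$\delta=\omega(\varepsilon),\quad L=\frac\delta{\sqrt\varepsilon},\quad c=\frac\delta{\sqrt m},\quad\eta=\frac c{10m},\quad c_i=c-2\eta i.$$

By Lemma 3, $\delta\le1\le L$. Let $\bar u=(0,-1)$ and $\bar z=(c_1,\dots,c_m,0)$. Both examples have $B_1=N_C$ for a polyhedron $C$, an operator $A$ that multiplies $s$ by a number in $(0,1]$ and fixes $x$, and the following properties.

**(P1)** $\bar z\in\Gamma$, and every $(x,s)\in\Gamma$ satisfies $s\ge0$ and $s\ge cm(c_i-x_i)$ for all $i$.

**(P2)** $\operatorname{dist}(z,\Gamma)\le3\min\{\delta^2,L\|YAz\|\}$ for all $z\in C$.

**(P3)** Let $J$ be a resolvent of $B_1$ or $B_2$ with parameter at most $G$. If $|x_i|\le\eta$ for all $i\ge k$, then $z-Jz$ depends only on $(x_1,\dots,x_k,s)$, and its $x$-coordinates with index greater than $k$ vanish.

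By (P1), every $z\in\Gamma$ satisfies

$$\langle\bar u-\bar z,z-\bar z\rangle=\sum_ic_i(c_i-x_i)-s\le0.$$

Hence $z^*=\bar z$ and $\|z^*\|\le1$. Also $\|YAP_Cz\|\le\rho(z)$ for all $z$, so (P2) at $P_Cz$ and (2) imply (14). Both examples therefore belong to $\mathcal P_\varphi$.

**Example 5.1** (arbitrary resolvent parameters)**.** Let $\varepsilon=m^{-2}$, so that $L=\delta m$, and let $A=I$. With the convention $x_0=c$, define

$$D=\{x\in\mathbb R^m:\ -\eta\le x_i\le x_{i-1}+2\eta\ \text{ for }1\le i\le m\}.$$

For $j=1,2$, put

$$\ell_j(x)=2cm\sum_{\substack{1\le i\le m\\ i\equiv j\ (\mathrm{mod}\ 2)}}(x_{i-1}-x_i-2\eta)_+,\qquad C_j=\{(x,s):x\in D,\ s\ge\ell_j(x)\}.$$

Let $B_j=N_{C_j}$ and $C=C_1$.

*Proof of (P1).* Clearly $\bar z\in\Gamma$. For $(x,s)\in\Gamma$ we have $s\ge0$ and

$$c_i-x_i=\sum_{l\le i}(x_{l-1}-x_l-2\eta)\le\frac{\ell_1(x)+\ell_2(x)}{2cm}\le\frac s{cm}.$$

*Proof of (P2).* A point $z=(x,s)\in C_1$ enters $\Gamma$ when $s$ is increased by $(\ell_2(x)-s)_+$. On $D$, the numbers $x_{i-1}-x_i+2\eta$ are nonnegative and have sum at most $c+\eta+2\eta m\le3c/2$. Thus $\ell_2(x)\le3\delta^2$, while $s\ge0$.

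Each coordinate occurs at most once in $\ell_2$, so $\ell_2$ is Lipschitz with constant $2cm\sqrt m=2L$. Hence $\ell_2(x)-s$ is $3L$-Lipschitz and nonpositive on $C_2$. It is therefore at most $3L\operatorname{dist}(z,C_2)=3L\|YAz\|$.

*Proof of (P3).* Here $J=P_{C_j}$. Choose $l\in\{k,k+1\}$ with $l\not\equiv j\pmod2$. Define a set $C_j'$ in the variables $(x_1,\dots,x_{l-1},s)$ by retaining only the constraints and summands with index less than $l$. Every point of $C_j$ restricts to a point of $C_j'$.

Project $(x_1,\dots,x_{l-1},s)$ onto $C_j'$ and leave $x_l,\dots,x_m$ unchanged. The constraints with index at least $l$ hold, since all coordinates are at least $-\eta$ and the unchanged ones are at most $\eta$. The summand with index $l$ does not occur in $\ell_j$, and the later summands vanish. The resulting point lies in $C_j$, so it equals $P_{C_j}z$. □

**Example 5.2** (bounded resolvent parameters)**.** Let $G<\infty$ and $\varepsilon=1/(mG)$, so that $L=cm\sqrt G$. Put

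$$A(x,s)=(x,s/L),\qquad C=\{(x,s):x_i\ge-\eta\text{ for all }i,\ s\ge0\}.$$

Let $f=(f_1,\dots,f_m)$ consist of the affine functions

$$f_i(x,s)=\frac{c_i-x_i}{\sqrt G}-s,$$

and let $n_i$ be the gradient of $f_i$. Define a skew-symmetric matrix $S$ by $(S\pi)_i=\sum_{j<i}\pi_j-\sum_{j>i}\pi_j$, and set

$$B_2w=\Big\{\sum_i\pi_in_i:\ \pi\ge0,\ \ S\pi-f(w)\ge0,\ \ \langle\pi,S\pi-f(w)\rangle=0\Big\}.$$

*Maximal monotonicity.* Let $\xi\in B_2w$ and $\xi'\in B_2w'$ have coefficients $\pi$ and $\pi'$. By skew symmetry and complementarity,

$$\langle\xi-\xi',w-w'\rangle=\langle\pi-\pi',f(w)-f(w')\rangle=\langle\pi,S\pi'-f(w')\rangle+\langle\pi',S\pi-f(w)\rangle\ge0.$$

The $n_i$ are linearly independent, so their Gram matrix $\Lambda$ is positive definite. Solving $z\in w+\gamma B_2w$ amounts to setting $w=z-\gamma\sum_i\pi_in_i$, where

$$\pi\ge0,\qquad(S+\gamma\Lambda)\pi-f(z)\ge0,\qquad\langle\pi,(S+\gamma\Lambda)\pi-f(z)\rangle=0. \tag{15}$$

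This is a strongly monotone variational inequality on $\mathbb R^m_+$, so it has a unique solution. By Minty's theorem, $B_2$ is maximal monotone.

*Proof of (P1).* The zero set of $B_2$ is $\{w:f(w)\le0\}$. Moreover, $Lf_i(Az)=cm(c_i-x_i)-s$. This gives (P1).

*Proof of (P2).* Write $Az=w+\xi$ with $\xi=YAz=\sum_i\pi_in_i\in B_2w$. The last coordinate of $\xi$ is $-\sum_j\pi_j$, and $\|n_i\|\le\sqrt2$. So

$$f_i(Az)=f_i(w)+\langle n_i,\xi\rangle\le\sum_j\pi_j+\sqrt2\,\|\xi\|\le3\|YAz\|.$$

For $z\in C$, we also have $Lf_i(Az)\le c^2m=\delta^2$. Increasing $s$ by $L\max_i(f_i(Az))_+$ moves $z$ into $\Gamma$.

*Proof of (P3).* The assertion is immediate for $P_C$. For $w=J_\gamma^{B_2}z$, the $i$th coordinate of $w$ is $x_i+\gamma\pi_i/\sqrt G$. Suppose that $\pi_j>0$ for some $j>k$. By complementarity,

$$f_j(w)-f_k(w)\ge(S\pi)_j-(S\pi)_k\ge\pi_k+\pi_j>\pi_k.$$

On the other hand, $c_j-c_k\le-2\eta$, $x_k-x_j\le2\eta$ and $\gamma\le G$, so

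$$f_j(w)-f_k(w)=\frac{c_j-c_k+x_k-x_j}{\sqrt G}+\frac\gamma G(\pi_k-\pi_j)\le\pi_k.$$

This contradiction shows that $\pi_j=0$ for $j>k$. Thus $(\pi_1,\dots,\pi_k)$ is the unique solution of the leading $k\times k$ part of (15), whose data depend only on $(x_1,\dots,x_k,s)$. □

*Proof of Theorem 3.* Use Example 5.1 if $G\ge N$, and Example 5.2 otherwise. In both cases $\varepsilon\ge1/(4N\min\{N,G\})$. By Lemma 3, it suffices to force an error of at least $\delta/2$.

Given indices $i_1<\dots<i_m$, place the example in the coordinates $(x_{i_1},\dots,x_{i_m},s)$ of $\ell^2\times\mathbb R$. On the remaining coordinates, let $B_1$ and $B_2$ be the zero mapping and let $A$ be the identity. The resulting problem lies in $\mathcal P_\varphi$, and neither $A$ nor $h$ depends on the indices.

We choose the indices by simulating the method. Answer its $k$th query $z$ by $z-(I-J)\tilde z$, where $\tilde z$ retains only the coordinates $x_{i_1},\dots,x_{i_k},s$ of $z$. By (P3), this answer does not depend on $i_{k+1},\dots,i_m$. Regard the output as query number $N+1$.

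Once $i_1,\dots,i_{k-1}$ are fixed, the $\ell^2$-part $X^k$ of the $k$th simulated query is a well-defined random vector. Its coordinates tend to zero, so there is a deterministic index $i_k>i_{k-1}$ (with $i_0=0$) such that

$$\Pr\Big(\sup_{i\ge i_k}|X^k_i|>\eta\Big)\le\frac1{2(N+1)}.$$

Do this for $k\le N+1$, and choose the remaining indices in increasing order.

With probability at least $1/2$, none of these exceptional events occurs. In that case (P3) shows that every simulated answer is the true answer. The true output then has coordinates of absolute value at most $\eta$ at $i_{N+1},\dots,i_{2N}$. Since $c_k-\eta\ge3c/4$ for all $k\le m$,

$$\|\hat z-z^*\|\ge\frac34c\sqrt N=\frac{3\delta}{4\sqrt2}\ge\frac\delta2.\qquad\square$$

Thus Algorithm 2 has the optimal order on $\mathcal P_\varphi$ for every $G$. For each fixed finite $G$, Algorithm 1 with $\gamma_n=1$ and the parameters of Theorem 1 has the optimal order as well. The last result shows that Algorithm 1 cannot profit from large resolvent parameters in the worst case.

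**Theorem 4.** For every modulus $\varphi$, every $\alpha\in[0,1)$ and every $N\ge1$, there is a split feasibility problem in $\mathcal P_\varphi$ on $\mathbb R^3$ with the following property. Every run of Algorithm 1 from $z_0=z_1=0$ with $0\le\alpha_n\le\alpha$ satisfies

$$\|z_{N+1}-z^*\|\ge\frac{\sqrt{1-\alpha}}4\,\omega(1/N).$$

*Proof.* Let $\varepsilon=(1-\alpha)/(4N)$, $\delta=\omega(\varepsilon)$ and $L=\delta/\sqrt\varepsilon$. In coordinates $(x,x',s)$, take $A=I$, $\bar u=(0,0,-1)$ and

$$C=\{x\ge0,\ x'=0,\ s\ge0\},\qquad Q=\{\delta x+Lx'+s\ge\delta^2\}.$$

Then $z^*=(\delta,0,0)$. For $z\in C$, the violation $v=(\delta^2-\delta x-s)_+$ is at most $\delta^2$, and

$$\operatorname{dist}(z,\Gamma)\le v=\sqrt{\delta^2+L^2+1}\,\operatorname{dist}(z,Q)\le3L\|YAz\|.$$

Thus (P2) holds, and the problem lies in $\mathcal P_\varphi$.

Since $w_n\in C$ and $\lambda_n\le2$, the passage from $w_n$ to $u_n$ increases the first coordinate by an amount in $[0,2\delta^3/L^2]=[0,2\delta\varepsilon]$. The first coordinate $x_n$ of $z_n$ is therefore nonnegative and satisfies

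$$(x_{n+1}-x_n)_+\le\alpha(x_n-x_{n-1})_++2\delta\varepsilon.$$

It follows that $x_{N+1}\le2\delta\varepsilon N/(1-\alpha)=\delta/2$. Hence the error is at least $\delta/2$, and Lemma 3 gives the stated bound. □

## 6 | CONCLUSIONS

For a viscosity contraction with known coefficient, the solution selected in [5] can be approximated in norm at the rate $\omega(1/(N\min\{N,G\}))$. This worst-case order is optimal in infinite dimension for every modulus and every bound $G\ge2$ on the resolvent parameters. Algorithm 2 attains it without knowing $\|A\|$ or the modulus, and it requires only that (RP) is solvable. The algorithm of [5] has the optimal order for each fixed finite $G$, but its worst-case order stays at $\omega(1/N)$ when $G=\infty$.

The lower bounds use an instance that depends on $N$, so a fixed problem may be solved faster. We have not optimized the dependence of the constants on $\|A\|$, $\kappa$ and $\mu$. For general Meir-Keeler contractions we prove convergence and claim no rate.
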